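# A Short Convergence Proof for Adaptive Incentive Design in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentive design for a Markov decision process (MDP), a leader adds side payments to a follower's reward in order to steer the follower's policy. The main theorem of Ma, Han, Hemida, Kamhoua and Fu (2025) asserts that projected gradient ascent converges at rate $1/\sqrt T$ even when the follower's reward is unknown. We show that the statement is false as printed and needs two corrections: stationarity must be measured by the projected gradient, and the sample size must grow with $T$. We then give a short, self-contained proof of the corrected theorem, with the original model, estimator, step size and constant. Smoothness follows from compactness of the set of policies. One identity for ratios of sample means controls the estimation error. One ascent inequality handles both known and unknown rewards.

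## 1 Introduction

Incentive design asks how a leader should pay a self-interested follower so that the follower's choices serve the leader. When the follower plans in an entropy-regularized MDP, the leader's payoff $J$ is a differentiable function of the nonnegative side payment $x$. Ma et al. (2025) observed that its gradient can be estimated from the follower's trajectories alone. Their main result, Theorem 2, states that ascent along this estimate with step size $\eta=\sqrt2/(L\sqrt T)$ satisfies

$$\min_{0\le k<T}\mathbb E\|DJ(x_k)\|^2\le\frac{2\sqrt2\,L\Delta}{\sqrt T},\qquad \Delta=\sup_{x\ge0}J(x)-J(x_0),\tag{1}$$

where $L$ is a Lipschitz constant of $DJ$.

We look for the simplest proof of this guarantee. **Inequality (1) cannot be proved as written.** The gradient need not vanish at a maximizer on the boundary. Moreover, the estimator is biased, so a fixed sample size can keep the iterates away from stationarity forever. We therefore prove (1) for the projected gradient and sufficiently large samples, and show by examples that neither change can be omitted.

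**Related work** Ma et al. obtain smoothness of $J$ from four auxiliary propositions and a product lemma, one step being imported from Agarwal et al. (2021, Lemma 55). Their proof of Theorem 2 argues that the estimator is unbiased and does not go on to derive (1).

The closest other convergence results are those of Thoma et al. (2024) and Yang et al. (2025). They treat unconstrained updates with different estimators. They also assume uniformly bounded follower rewards, which excludes unbounded side payments. Wei et al. (2026) treat several followers, assuming bounded payments and again using estimates of Agarwal et al. Kusaka et al. (2026) handle an unknown reward by inverse reinforcement learning.

Several of our ingredients are known. The derivative of the follower's response appears in Chen et al. (2022), Yang et al. and Ma et al., and Bagatella et al. (2026) obtain infinite differentiability from the implicit function theorem. Lemma 1 is a coordinatewise form of the standard analysis of projected and biased gradient methods (Ghadimi et al., 2016; Ajalloeian & Stich, 2020). We also use the likelihood-ratio formula (Williams, 1992) and the classical linearization of a ratio estimator (Cochran, 1977). What we need from these sources is proved below.

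**Our contributions**

1. We replace the chain of Lipschitz estimates by one observation. The Hessian of the leader's value is a continuous function of the follower's policy alone, so compactness bounds it.
2. We bound the error of the estimator of Ma et al. by two uses of one elementary lemma. No lower bound on visitation probabilities is needed.
3. We deduce corrected forms of both of their convergence theorems from a single inequality, and show that the corrections are necessary.

## 2 Preliminaries and Problem Formulation

**Notations** Derivatives of scalar functions are row vectors, identified with gradients. The norm $\|\cdot\|$ is Euclidean, and $\|\xi\|_{L^2}=(\mathbb E\xi^2)^{1/2}$. Maxima of vectors are taken coordinatewise.

The MDP has finite state and action sets $S$ and $A$, transition kernel $P$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. Write $Z=S\times A$ and $z=(s,a)$. The policies form a compact set $\Pi\subset\mathbf R^Z$. For $\pi\in\Pi$, put

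$$P_\pi\big(z,(s',a')\big)=P(s'|z)\,\pi(s',a'),\qquad M(\pi)=(I-\gamma P_\pi)^{-1}=\sum_{j\ge0}\gamma^jP_\pi^j .$$

**The leader's objective** The leader has reward $R_1\in\mathbf R^Z$ and value

$$V(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR_1(z_t)=\sum_{s,a}\mu(s)\,\pi(s,a)\,\big(M(\pi)R_1\big)(s,a).$$

**Incentives as side payments** The follower has reward $\bar R_2\in\mathbf R^Z$ and temperature $\tau>0$. For $\theta\in\mathbf R^Z$, define

$$\operatorname{sm}(\theta)(s,a)=\frac{e^{\theta(s,a)/\tau}}{\sum_{a'}e^{\theta(s,a')/\tau}},\qquad \Lambda(\theta)(z)=\sum_{s'}P(s'|z)\,\tau\log\sum_{a'}e^{\theta(s',a')/\tau}.$$

Given a payment $x$, the follower plays $\pi_x=\operatorname{sm}(Q_x)$, where

$$Q_x=\bar R_2+x+\gamma\Lambda(Q_x).\tag{2}$$

The Jacobian $D\Lambda(\theta)=P_{\operatorname{sm}(\theta)}$ is a stochastic matrix. Hence $\gamma\Lambda$ is a contraction in the maximum norm, and (2) has a unique solution for each $x\in\mathbf R^Z$.

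**Problem 1.** *Maximize $J(x)=V(\pi_x)-h(x)$ over $x\in\mathbf R_+^Z$, where the cost $h$ has a Lipschitz gradient on $\mathbf R_+^Z$.*

The standard cost is $h(x)=\lambda\|x\|_1$ with $\lambda>0$, which is linear on $\mathbf R_+^Z$. Both algorithms of Ma et al. iterate

$$x_{k+1}=\max\{x_k+\eta\hat g_k,\,0\},\tag{3}$$

where $\hat g_k$ is $DJ(x_k)$ or an estimate of it. As in their theorems, we study this sequence without a stopping test. The *projected gradient* is

$$G_\eta(x)=\max\{DJ(x),\,-x/\eta\}.$$

It equals $DJ(x)$ whenever the step $x+\eta DJ(x)$ is feasible. It vanishes exactly when $x$ is *stationary*, meaning that $\partial_zJ(x)\le0$ for every $z$, with equality if $x_z>0$.

## 3 Convergence of Gradient Ascent

### 3.1 Exact gradients: The case with known reward

**Proposition 1.** *The map $x\mapsto Q_x$ is real analytic, with $DQ_x=M(\pi_x)$. The gradient $DJ$ has a Lipschitz constant that does not depend on $\bar R_2$.*

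*Proof.* Since $I-\gamma P_\pi$ is invertible, the first claim is the implicit function theorem applied to (2). At $\pi=\operatorname{sm}(\theta)$, the Jacobian of $\operatorname{sm}$ is the block-diagonal matrix $\Sigma(\pi)$ with blocks $\tau^{-1}(\operatorname{diag}\pi_s-\pi_s\pi_s^\top)$, where $\pi_s=\pi(s,\cdot)$. Therefore

$$D\pi_x=B(\pi_x),\qquad B(\pi)=\Sigma(\pi)M(\pi).$$

Both $B$ and $f=DV\cdot B$ are rational functions of $\pi$ with no pole on $\Pi$, and neither involves $x$ or $\bar R_2$. By the chain rule, $x\mapsto V(\pi_x)$ has gradient $f(\pi_x)$ and Hessian $(Df\cdot B)(\pi_x)$. This Hessian is bounded because $\Pi$ is compact. Finally, $Dh$ is Lipschitz by assumption. $\square$

From now on, $L>0$ is any Lipschitz constant of $DJ$.

**Lemma 1.** *Let $0<\eta\le1/L$ and $x\ge0$. For any vector $\hat g$, the point $x^+=\max\{x+\eta\hat g,0\}$ satisfies*

$$\|G_\eta(x)\|^2\le\frac2\eta\big(J(x^+)-J(x)\big)+\|\hat g-DJ(x)\|^2 .$$

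*Proof.* Put $g=DJ(x)$, $b=-x/\eta$, $G=\max\{g,b\}$ and $d=\max\{\hat g,b\}$. Then $x^+=x+\eta d$, and Taylor's inequality gives

$$J(x^+)-J(x)\ge\eta\langle g,d\rangle-\frac{L\eta^2}2\|d\|^2\ge\frac\eta2\sum_z(2g_zd_z-d_z^2).\tag{4}$$

It suffices to bound each summand below by $G_z^2-(g_z-\hat g_z)^2$. If $g_z$ and $\hat g_z$ are both below $b_z\le0$, then $d_z=G_z=b_z$ and the summand is at least $b_z^2$. Otherwise $d_z$ lies between $g_z$ and $\hat g_z$. In that case, write the summand as $g_z^2-(g_z-d_z)^2$ and use $|G_z|\le|g_z|$. $\square$

**Theorem 1.** *Let $\Delta<\infty$, $0<\eta\le1/L$ and $\hat g_k=DJ(x_k)$. Then $J(x_k)$ is nondecreasing, $\sum_k\|G_\eta(x_k)\|^2\le2\Delta/\eta$, and every limit point of $(x_k)$ is stationary. For the standard cost, the whole sequence converges.*

*Proof.* Apply Lemma 1, sum over $k$, and use the continuity of $G_\eta$. The last assertion, which the main theorem does not use, is proved in Appendix A.1. $\square$

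### 3.2 Estimated gradients: The case with unknown reward

Let $w$ be the derivative of $\theta\mapsto V(\operatorname{sm}(\theta))$ at $Q_x$. By Proposition 1,

$$DJ(x)=w\,M(\pi_x)-Dh(x).$$

At each iteration, Algorithm 2 of Ma et al. draws two fresh batches of $N$ independent trajectories, started from $\mu$ and following $\pi_x$. The first batch estimates $w$ by the policy gradient formula, with empirical action frequencies in place of the policy. The second estimates $M(\pi_x)$ by Monte Carlo evaluation. The trajectory length and the Monte Carlo variant are left open there. We fix $H\ge1$, observe $2H$ steps, and use first-visit returns of length $H$.

Explicitly, attach the following quantities to a trajectory $z_0,z_1,\dots$:

- $r=\sum_{t<H}\gamma^tR_1(z_t)$ is the leader's return.
- $n_z$ and $n_s$ count the visits to $z$ and to $s$ before time $H$, and $I_z=\mathbf 1[n_z>0]$.
- $Y_{zz'}=\sum_{j<H}\gamma^j\mathbf 1[z_{t_z+j}=z']$ if the first visit to $z$ occurs at a time $t_z<H$, and $Y_{zz'}=0$ otherwise.

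Write a bar for the average over the relevant batch, and set $0/0=0$. With $z=(s,a)$, the estimator is

$$\hat w_z=\frac1\tau\left(\overline{rn_z}-\overline{rn_s}\,\frac{\overline{n_z}}{\overline{n_s}}\right),\qquad \hat M_{zz'}=\frac{\overline{Y_{zz'}}}{\overline{I_z}},\qquad \hat g=\hat w\hat M-Dh(x).\tag{5}$$

Both ratios are inaccurate at rarely visited states. However, each is multiplied by a weight that is small at those states. The next lemma captures this cancellation.

**Lemma 2.** *Let $0\le U\le W\le\beta$ be random variables, with $\beta$ constant and $\mathbb EU=q\,\mathbb EW$. Form $\hat q=\overline U/\overline W$ from $N$ independent copies of $(U,W)$. If a constant $c$ satisfies $|c|\le\kappa\,\mathbb EW$ with $\kappa\ge0$, then for every random variable $\hat c$,*

$$\|\hat c\hat q-cq\|_{L^2}\le\|\hat c-c\|_{L^2}+\kappa\beta/\sqrt N .$$

*Proof.* We have $0\le\hat q\le1$ and $\hat q\,\overline W=\overline U$, even when $\overline W=0$. Hence

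$$\hat c\hat q-cq=(\hat c-c)\hat q+c(\hat q-q),\qquad (\hat q-q)\,\mathbb EW=(\overline U-\mathbb EU)-\hat q\,(\overline W-\mathbb EW).$$

Each of the two centered averages has $L^2$ norm at most $\beta/(2\sqrt N)$. $\square$

**Proposition 2.** *There is a constant $C$, depending only on $|Z|$, $\gamma$, $\tau$ and $\|R_1\|_\infty$, such that for every $x\ge0$,*

$$\mathbb E\|\hat g-DJ(x)\|^2\le\sigma^2,\qquad\text{where }\ \sigma^2=CH^2\big(N^{-1}+\gamma^{2H}\big).$$

*Proof.* Implied constants depend only on the listed quantities. Write $\pi=\pi_x$ and $M=M(\pi)$.

*Truncation.* Let $M^H=\sum_{j<H}\gamma^jP_\pi^j$, and let $w^H$ be the derivative of $\theta\mapsto\mathbb E_{\operatorname{sm}(\theta)}\,r$ at $Q_x$. The log-probability of a path of length $H$ has $\theta_z$-derivative $(n_z-\pi(z)n_s)/\tau$, so

$$\tau w^H_z=\mathbb E[rn_z]-\mathbb E[rn_s]\,\pi(z).\tag{6}$$

The same calculation for paths of length $t+1$ shows that $\mathbb E_{\operatorname{sm}(\theta)}R_1(z_t)$ has derivative $O(t+1)$, uniformly in $\theta$. We may thus differentiate the series for $V$ term by term, which gives $w=O(1)$ and $w-w^H=O(H\gamma^H)$. Since $M^H=O(1)$ and $M-M^H=O(\gamma^H)$,

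$$wM-w^HM^H=O(H\gamma^H).\tag{7}$$

*Sampling.* The Markov property gives

$$\mathbb En_z=\pi(z)\,\mathbb En_s,\qquad \mathbb EY_{zz'}=M^H_{zz'}\,\mathbb EI_z .\tag{8}$$

Apply Lemma 2 to $(U,W)=(n_z,n_s)$, with $c=\mathbb E[rn_s]$, $\hat c=\overline{rn_s}$, $\beta=H$ and $\kappa=O(1)$. The variables $rn_z$ and $rn_s$ are $O(H)$, so their averages have standard deviation $O(H/\sqrt N)$. Comparing (5) with (6), we obtain

$$\|\hat w_z-w^H_z\|_{L^2}=O(H/\sqrt N).$$

By (6) and (8), $|w^H_z|=O(\mathbb En_z)=O(H\,\mathbb EI_z)$. So Lemma 2 also applies to $(U,W)=((1-\gamma)Y_{zz'},I_z)$, with $c=w^H_z$, $\hat c=\hat w_z$, $\beta=1$ and $\kappa=O(H)$. It gives

$$\|\hat w_z\hat M_{zz'}-w^H_zM^H_{zz'}\|_{L^2}=O(H/\sqrt N).$$

Sum over $z$ and $z'$, and add (7). $\square$

**Theorem 2** (Main theorem). *Let $(x_k)$ be generated by (3) and (5). For $0<\eta\le1/L$ and every $T\ge1$,*

$$\frac1T\sum_{k<T}\mathbb E\|G_\eta(x_k)\|^2\le\frac{2\Delta}{\eta T}+\sigma^2 .\tag{9}$$

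*If $\eta=\sqrt2/(L\sqrt T)$ and $N,H$ are chosen so that $\sigma^2\le\sqrt2L\Delta/\sqrt T$, then*

$$\min_{0\le k<T}\mathbb E\|G_\eta(x_k)\|^2\le\frac{2\sqrt2\,L\Delta}{\sqrt T}.\tag{10}$$

*Thus $T=O(\epsilon^{-2})$ iterations bring the left side below $\epsilon$. If $T=1$ or $\Delta=0$, no condition on $N,H$ is needed.*

*Proof.* Sum Lemma 1 over $k<T$. The increments of $J$ add up to at most $\Delta$. By Proposition 2, applied conditionally on $x_k$, each squared error has mean at most $\sigma^2$. This proves (9).

For $T\ge2$, the stated step size is at most $1/L$, and $2\Delta/(\eta T)=\sqrt2L\Delta/\sqrt T$. So (10) follows from (9).

For the two remaining cases, Lemma 1 with the exact gradient gives $\|G_{1/L}(x_0)\|^2\le2L\Delta$. If $\Delta=0$, then $x_0$ is stationary. If $T=1$, use that $\|G_\eta(x_0)\|$ is nonincreasing in $\eta$. $\square$

**Remark 1.** For $N\ge2$ and $H=\lceil\log N/(2\log(1/\gamma))\rceil$, we have $\sigma^2=O(N^{-1}\log^2N)$. The sampling condition can therefore be met whenever $\Delta>0$. The choice $N=\lceil\sqrt T\log^3T\rceil$ meets it for all large $T$, without knowledge of $\bar R_2$.

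With $\eta=1/L$ instead, (9) reaches accuracy $\epsilon$ in $O(\epsilon^{-1})$ iterations, using $O(\epsilon^{-2}\log^2(1/\epsilon))$ trajectories in total. Up to the logarithm, this is the number of trajectories that (1) would have required at a fixed batch size.

## 4 Necessity of the Corrections

Consider an MDP with initial state $s$, an absorbing state $o$, and two actions that both lead to $o$. Let $\tau=1$, let $R_1$ be the indicator of $(s,1)$, and let $\bar R_2=-R_1$. Each cost below is nonnegative, Lipschitz and has a Lipschitz gradient, so the hypotheses of Ma et al. hold and $\Delta<\infty$.

**Proposition 3.** *In this MDP:*

*(a) If $h(x)=\|x\|_1$, then $\|DJ\|\ge3/4$ everywhere. Hence (1) fails for large $T$, even with exact gradients.*

*(b) Let $h(x)=\sum_z\psi(x_z)$, where $\psi(0)=0$ and $\psi'(t)=\min\{t,1\}/4$, and let $x_0=0$. Then the estimator (5) is biased, and for all $N$, $H$, $k$ and $0<\eta\le4$,*

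$$\mathbb E\|G_\eta(x_k)\|^2\ge\left(\frac3{16N}\right)^2 .$$

*Hence (10) requires $N=\Omega(T^{1/4})$.*

*(c) If $h=0$, there is no stationary point. Hence the last assertion of Theorem 1 does not extend to all admissible costs.*

*Proof.* See Appendix A.2. $\square$

Part (b) contradicts Proposition 4 of Ma et al. Their argument treats the empirical policy as independent of the trajectories from which it is computed. No other estimator can restore unbiasedness at a fixed sample size.

**Proposition 4.** *There is an MDP in which no statistic of a fixed number of independent trajectories, started from $\mu$ and following $\pi_0$, is unbiased for $DJ(0)$ for every $\bar R_2$.*

*Proof.* See Appendix A.3. $\square$

## 5 Conclusion

The convergence of adaptive incentive design follows from a compactness argument, a ratio identity and a telescoping sum. After two necessary corrections, these give the bound of Ma et al. with its original step size and constant. The guarantee concerns stationarity and does not imply local optimality. For their step size, a batch size of order $T^{1/4}$ is necessary, and order $T^{1/2}$ suffices up to logarithms. We leave this gap open.

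## A Derivations and Proofs

Theorem 2 does not depend on this appendix.

### A.1 Convergence of the iterates in Theorem 1

We follow the finite-length argument of Absil et al. (2005). It uses the inequality of Łojasiewicz (1965): if $\varphi$ is real analytic near $y^*$, there are $\alpha\in(0,1)$ and $C_0>0$ such that $|\varphi(y)-\varphi(y^*)|^{1-\alpha}\le C_0\|D\varphi(y)\|$ near $y^*$.

Since $V$ is bounded, $h=\lambda\|\cdot\|_1$ and $J(x_k)\ge J(x_0)$, the iterates are bounded. Let $x^*$ be a limit point. Then $\delta_k=J(x^*)-J(x_k)$ decreases to $0$.

Write $g=DJ(x_k)$ and $G=G_\eta(x_k)$. We have $g_zG_z\ge G_z^2$ for every $z$. With $m_k=\langle g,G\rangle^{1/2}$, this and (4) give

$$\|x_{k+1}-x_k\|\le\eta m_k,\qquad \delta_k-\delta_{k+1}\ge\eta m_k^2/2 .$$

If some $\delta_k$ is zero, the sequence is constant from then on. So assume that all $\delta_k$ are positive.

The function $\varphi(y)=J\big((y_z^2)_z\big)$ is real analytic by Proposition 1. Each product $g_zG_z$ equals $g_z^2$ or $x_{k,z}|g_z|/\eta$. Since $x_k$ and $g$ are bounded, there is a constant $C_1$ with

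$$\|D\varphi(\sqrt{x_k})\|^2=4\sum_zx_{k,z}\,g_z^2\le C_1m_k^2 .$$

The Łojasiewicz inequality at $\sqrt{x^*}$ now gives $K,\rho>0$ such that $\delta_k^{1-\alpha}\le Km_k$ whenever $\|x_k-x^*\|<\rho$. For such $k$, concavity of $t\mapsto t^\alpha$ yields

$$\delta_k^\alpha-\delta_{k+1}^\alpha\ge\alpha\,\delta_k^{\alpha-1}(\delta_k-\delta_{k+1})\ge\frac{\alpha}{2K}\|x_{k+1}-x_k\|.$$

Choose $j$ with $\|x_j-x^*\|+(2K/\alpha)\delta_j^\alpha<\rho$. By induction and telescoping, all later iterates stay within distance $\rho$ of $x^*$, and their path has length at most $(2K/\alpha)\delta_j^\alpha$. Hence $x_k\to x^*$. $\square$

### A.2 Proof of Proposition 3

Put $u=x(s,1)$ and $v=x(s,2)$. Then

$$V(\pi_x)=p=\frac1{1+e^{1-u+v}},\qquad \partial_up=p(1-p)\in(0,1/4].$$

In (a), this gives $\partial_uJ\le-3/4$. In (c), it gives $\partial_uJ>0$ everywhere.

For (b), let $\hat p$ be the frequency of action 1 at $s$ in the first batch. Since $n_s=1$ and $r=n_{(s,1)}$, formula (5) gives

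$$\hat w_{(s,1)}=-\hat w_{(s,2)}=\hat p(1-\hat p).$$

The state $s$ is never revisited. So column $(s,a)$ of $\hat M$ vanishes off the diagonal, and its diagonal entry is $0$ or $1$. The $v$-coordinate of $\hat g$ is therefore nonpositive, and $v_k=0$ for all $k$. The $u$-coordinate is $\xi-\psi'(u)$, where

$$0\le\xi\le\hat p(1-\hat p)\le\tfrac14,\qquad \mathbb E[\xi\mid x]\le(1-1/N)\,p(1-p).$$

In particular, the estimator is biased.

If $u_k\in[0,1]$, then $u_{k+1}=(1-\eta/4)u_k+(\eta/4)(4\xi_k)$ is a convex combination. By induction, $u_k\in[0,1]$ and $\mathbb Eu_k\le1-1/N$ for all $k$. For $u\in[0,1]$ and $v=0$,

$$4\,\partial_uJ=1-\tanh^2\!\Big(\frac{1-u}2\Big)-u\ge(1-u)-\frac{(1-u)^2}4\ge\frac34(1-u).$$

Being nonnegative, $\partial_uJ$ is also the $u$-coordinate of $G_\eta$. Its mean at $x_k$ is at least $3/(16N)$, and Jensen's inequality finishes the proof. $\square$

### A.3 Proof of Proposition 4

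We use the classical polynomial obstruction to unbiased estimation (cf. Halmos, 1946). Take an initial state $s$, a second state $s'$, an absorbing state $o$ and two actions. Action 1 at $s$ leads to $s'$, and every other choice leads to $o$. Let $\tau=1$, $h=0$, and let $R_1$ be the indicator of $(s',1)$.

Let $\bar R_2$ vanish except at $(s,1)$ and $(s',1)$. As these two entries vary, the probabilities $p=\pi_0(s,1)$ and $q=\pi_0(s',1)$ range over all of $(0,1)^2$. The leader's value is $\gamma pq$. The derivatives of $q$ and $p$ with respect to $x(s',1)$ are $q(1-q)$ and $\gamma qp(1-p)$. Hence

$$\partial_{(s',1)}J(0)=\gamma pq(1-q)+\gamma^2q^2p(1-p).\tag{11}$$

The law of a trajectory is a mixture of three fixed laws, with weights $1-p$, $pq$ and $p-pq$. The mean of any integrable statistic of a fixed number of trajectories is thus a polynomial in $p$ and $pq$. Such a polynomial has no term $pq^2$. In (11), that term has coefficient $\gamma^2-\gamma\ne0$. $\square$
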